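# Limits on the determination of derating factors for fits to data with missing correlation information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear fit to normally distributed data with unknown correlations can be made conservative by inflating its parameter covariance. The smallest sufficient "derating factor" is a maximum over all possible correlations, which Koch estimates with a greedily constructed, fully correlated "nightmare" covariance. This paper examines how far that method can be improved, for confidence levels of at least 99.7%. When only the variances are known, we prove that the best fully correlated covariance misses the true factor by at most an explicit ratio $\kappa$, with $1<\kappa<1+10^{-7}$, and that this constant is optimal. In the same setting, a semidefinite program gives a conservative factor within $\pi/(2\kappa)$ of the true one, and guaranteeing any smaller ratio is NP-hard. The greedy algorithm itself returns 0 for a twelve-bin fit that needs 5.87. With large known covariance blocks, every fully correlated covariance can fall short by a ratio approaching $(3\pi/8)^2$, whichever whitening is used. For arbitrary blocks, we give an efficiently computable factor that is always conservative and at most 3.81 times too large.

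## I. Introduction

Published measurements often have to be combined without knowledge of the correlations between them. For parameter fits, [1] proposes to keep the usual least-squares estimate and to multiply its covariance by a derating factor. The smallest factor $\alpha_{\max}$ that ensures coverage at a confidence level $\gamma$ is found by maximising a quantile of a generalised chi-squared distribution over all unknown covariance elements.

That maximisation is left open in [1]. It is replaced by two approximations: the unknown correlations are set to $\pm1$ wherever possible, and the signs are chosen greedily. The resulting factor $\alpha_\ddagger$ is presented as a heuristic, without an error bound. We will examine both approximations, and ask how well any efficient algorithm could do. All results concern linear models, jointly normal data and $\gamma\ge0.997$. The value used in [1] is 0.997.

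After some preparation in Sec. II, we show in Sec. III that the greedy choice can fail completely. In Sec. IV and following we treat the case where only the variances are known. The main result, Eq. (9), gives the exact worst-case loss from assuming full correlation, and the exact worst-case accuracy of a semidefinite bound. It implies that no polynomial-time algorithm can guarantee a better constant than that bound, unless $\mathrm P=\mathrm{NP}$.

The closest earlier work concerns the *mean* of a quadratic form. Its maximum $T$ over all correlation matrices and its maximum $\Lambda$ over matrices of signs satisfy the little Grothendieck inequality $T\le(\pi/2)\Lambda$ [2–5]. Approximating $\Lambda$ within less than $\pi/2$ is NP-hard [6]. There are weighted [7] and block [8] versions of the inequality, and [9] applies it to worst-case mean squared errors. For *quantiles*, the bounds of [10] only place the suitably normalised worst case somewhere between $\Lambda$ and $T$. This window is as wide as the hardness gap, so these statements decide neither how good full correlation is nor how well $\alpha_{\max}$ can be approximated. Equation (9) reduces the window above $\Lambda$ from 57% to its optimal width, which is below $10^{-7}$.

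Finally, in Sec. VIII and following we turn to larger blocks of known covariance and to Goodness of Fit tests. For larger blocks our upper and lower limits do not match.

## II. Quantiles of the naive test statistic

We work in the block-whitened coordinates of [1]. There are $n$ bins in $N$ blocks of sizes $N_i$. A covariance $V$ is *admissible* if $V\succeq0$ and its diagonal blocks are $V_{ii}=I_{N_i}$. The model has an $n\times k$ Jacobian $A$ of rank $k$, with projection matrix $P=A(A^TA)^{-1}A^T$. At the true parameter value, the naive test statistic is $\xi^TP\xi$ with $\xi\sim\mathcal N(0,V)$.

For any $C\succeq0$, let $q(C,V)$ be the $\gamma$-quantile of $\xi^TC\xi$, and let $q_{\max}(C)$ be its maximum over admissible $V$. Then
$$\alpha_{\max}=\frac{q_{\max}(P)}{F^{-1}_{\chi^2_k}(\gamma)}.\tag{1}$$
Our assumption $0.997\le\gamma<1$ is used in the form
$$t:=F^{-1}_{\chi^2_1}(\gamma)\ge8.8.\tag{2}$$
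We compare $q_{\max}$ with
$$\Lambda(C)=\max_e e^TCe,\qquad T(C)=\max_V\operatorname{Tr}(CV).\tag{3}$$
Here $V$ is admissible and each block $e_i$ of $e$ is a unit vector. For blocks of size one, $e$ is a vector of signs.

Write $C=BB^T$ and $V=LL^T$, with row blocks $B_i$ and $L_i$. The symbol $g$ always denotes a standard normal variable or vector. The statistic $\xi^TC\xi$ is distributed like $Q_d=\sum_jd_jg_j^2$, where the weights $d_1\ge d_2\ge\dots$ are the squared singular values of $B^TL$. Its $\gamma$-quantile $q(d)$ satisfies
$$q(d)\ge td_1+\sum_{j\ge2}d_j,\tag{4}$$
$$q(d)\le q(d')\quad\text{if }\sum_{j\le m}d_j\le\sum_{j\le m}d'_j\text{ for all }m,\tag{5}$$
$$\sqrt{q(d)}\le\Big(\sum_jd_j\Big)^{1/2}+\sqrt{td_1}.\tag{6}$$

The first two properties follow from the majorisation argument of [10–12], which we recall in the form needed. Differentiating the Laplace transform $\prod_j(1+2d_ju)^{-1/2}$ gives
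$$\Big(\frac{\partial}{\partial d_j}-\frac{\partial}{\partial d_l}\Big)\Pr(Q_d>x)=-2(d_j-d_l)f_{jl}'(x),$$
where $f_{jl}$ is the density of the independent sum $Q_d+d_j\chi^2_2+d_l\chi^2_2$. This density is unimodal [10, Thm. 4].

Its mode is at most its mean. Indeed, the density $h$ of any sum $\sum_i\nu_ig_i^2$ obeys $xh(x)=\sum_i\nu_iE\,h(x-\nu_i\chi^2_2)$. At the maximum of $h$ this gives $x\le\sum_i\nu_i$. Hence, for $x\ge\sum_jd_j+4d_1$, moving two weights towards each other at fixed sum cannot increase $\Pr(Q_d>x)$.

Now take $x=td_1+\sum_{j\ge2}d_j$ and spread the weights $d_2,d_3,\dots$ evenly over more and more coordinates. The tail probability tends to $\Pr(g_1^2>t)=1-\gamma$, which proves Eq. (4). By Eq. (4), the same monotonicity applies to $d'$ at $x=q(d')$. Under the condition in Eq. (5), $d$ can be reached from $d'$ by such moves followed by decreasing some weights [13]. This proves Eq. (5).

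For Eq. (6), note that $\sqrt{Q_d}$ is a convex, $\sqrt{d_1}$-Lipschitz function of $g$. The median of a convex function of a Gaussian vector is at most its mean [14], which here is at most $(\sum_jd_j)^{1/2}$. By Gaussian isoperimetry [15], the median is exceeded by more than $\sqrt{td_1}$ with probability at most $\Pr(g_1>\sqrt t)<1-\gamma$.

We also need a constraint on the weights. For any matrix $K$, concavity of the square root gives $E|Kg|\ge\sqrt{2/\pi}\,\|K\|_F$. The definition of $\Lambda$ gives $\sum_i|B_i\theta|\le\sqrt\Lambda\,|\theta|$ for all $\theta$. So for any $L$ with $\|L_i\|_F\le1$ for all $i$, and any matrix $Y$,
$$\operatorname{Tr}(Y^TB^TL)\le\sum_i\|B_iY\|_F\le\sqrt{\frac\pi2}\,E\sum_i|B_iYg|\le\sqrt{\frac{\pi\Lambda}2}\;E|Yg|.\tag{7}$$
This is a standard proof of the little Grothendieck inequality, stopped before its last step $E|Yg|\le\|Y\|_F$.

## III. Failure of the nightmare algorithm

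The algorithm of [1] repeatedly selects the free element of $V$ with the largest $|P_{ij}|$. It sets this element to the sign of $P_{ij}$ and fills in all elements that are thereby forced. For blocks of size one, the choice of whitening only flips signs of coordinates and has no effect on the example below.

Consider $n\ge12$ bins at angles $\vartheta_i=2\pi i/n$, with unit variances and unknown correlations. We fit the first two harmonics, so the columns of $A$ are $\cos\vartheta_i$, $\sin\vartheta_i$, $\cos2\vartheta_i$ and $\sin2\vartheta_i$. Then
$$P_{ij}=\frac2n(2u^2+u-1),\qquad u=\cos(\vartheta_i-\vartheta_j).$$
The polynomial is convex, vanishes at $u=-1$, and is never below $-9/8$. For neighbouring bins it is at least $(1+\sqrt3)/2>9/8$. Neighbours therefore have positive $P_{ij}$, strictly larger than all other off-diagonal $|P_{ij}|$.

Until all bins are linked, some neighbouring pair is still free. The algorithm thus only ever selects neighbours, and it ends with $V_\ddagger=\mathbf 1\mathbf 1^T$. Since $A^T\mathbf 1=0$, this covariance has no effect on the fit. In contrast, the admissible covariance $V_{ij}=\cos(\vartheta_i-\vartheta_j)$ gives the distribution $(n/2)\chi^2_2$. Hence
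$$\alpha_\ddagger=0,\qquad\alpha_{\max}\ge\frac n2\,\frac{F^{-1}_{\chi^2_2}(\gamma)}{F^{-1}_{\chi^2_4}(\gamma)}.$$
The lower limit exceeds $0.36\,n$ at $\gamma=0.997$. The comparisons above are strict, so small perturbations of $A$ lead to the same $V_\ddagger$. Neither a fixed safety factor nor a requirement $\alpha\ge1$ can repair the algorithm.

## IV. Worst case for completely unknown correlations

The failure above is caused by the choice of signs. The assumption of full correlation is far better. Define
$$H(y)=\sqrt{\frac\pi2}\;E\sqrt{g^2+y},\qquad\kappa=\sup_{y\ge0}\frac{H(y)^2}{1+ty}.\tag{8}$$

**Main result.** *Let all blocks have size one and let $\gamma\ge0.997$. For every $C\succeq0$,*
$$\max\Big\{\Lambda,\ \frac{2\kappa}\pi T\Big\}\ \le\ \frac{q_{\max}}t\ \le\ \min\{T,\ \kappa\Lambda\}.\tag{9}$$
*The constants $2\kappa/\pi$ and $\kappa$ are optimal at every such $\gamma$, even when $C$ is restricted to the projection matrices of fits. They satisfy*
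$$1<\kappa\le1+3.2\,e^{-2t}<1+10^{-7}.\tag{10}$$

The bound $q_{\max}\ge t\Lambda$ follows by choosing $V=ee^T$, and $q_{\max}\le tT$ follows from Eq. (5). In this section we prove Eq. (10) and the lower bound involving $T$. The bound $q_{\max}\le t\kappa\Lambda$ is proved in Sec. V, and the optimality in Sec. VI.

We have $H(0)=1$, and $H^2$ is concave by the reverse Minkowski inequality for the exponent $1/2$. Therefore
$$\phi(y)=\frac{H(y)^2-1}y$$
is non-increasing. The function $e^{-x^2/2}$ is at most one and has integral $\sqrt{\pi/2}$ over $x>0$, so
$$H'(y)=\frac12\int_0^\infty\frac{e^{-x^2/2}\,dx}{\sqrt{x^2+y}}\le\frac12\operatorname{arsinh}\sqrt{\frac\pi{2y}}\le\frac14\ln\Big(2+\frac{2\pi}y\Big).$$
Integration gives $H(y)\le1+y\eta$ with $\eta=[1+\ln(2+2\pi/y)]/4$, and thus $\phi\le2\eta+y\eta^2$. At $y=1/18$, $1/160$ and $1/9000$, the value of $\eta$ is below 1.44, 1.98 and 2.99 respectively. Hence
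$$\phi(1/18)<3,\qquad\phi(1/160)<4,\qquad\phi(1/9000)<6.\tag{11}$$
For $y\le1/9000$, the term $y\eta^2$ is increasing and below 0.001. Since $e^{1.002}(2\pi+2y)<17.2$ in this range,
$$\phi(y)\le\frac12\ln\frac{17.2}y\qquad\text{for }y\le1/9000.\tag{12}$$

The ratio in Eq. (8) exceeds one exactly when $\phi(y)>t$. This happens for small $y$, because $H'(y)\to\infty$ as $y\to0$, and so $\kappa>1$. By Eq. (11) it requires $y<1/9000$. The excess of the ratio over one is then at most
$$y(\phi(y)-t)\le\frac y2\ln\frac{17.2\,e^{-2t}}y\le\frac{17.2}{2e}\,e^{-2t}.$$
This proves Eq. (10).

The exponential rate is the correct one. The integral for $H'$ equals $\frac14e^{y/4}K_0(y/4)$, with the modified Bessel function $K_0$. Thus $\phi(y)=\frac12\ln(8e^{1-\gamma_E}/y)+o(1)$ as $y\to0$, where $\gamma_E$ is Euler's constant. The same maximisation gives $\kappa-1\sim4e^{-\gamma_E}e^{-2t}$ as $\gamma\to1$.

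For the lower bound in Eq. (9) we use the method of Rietz [3, 5], with the sign function replaced by a smooth one. Let $X$ be an admissible matrix attaining $T$. Fix $y>0$, draw $h\sim\mathcal N(0,X)$, and set
$$a_i=\frac{h_i}{\sqrt{h_i^2+y}},\qquad b_i=\frac{\sqrt y}{\sqrt{h_i^2+y}},\qquad V_{ij}=a_ia_j+b_ib_jX_{ij}.$$
This $V$ is admissible. Its largest weight is at least $a^TCa$, and its weights sum to $a^TCa+b^T(C\circ X)b$, where $\circ$ is the elementwise product. By Eq. (4),
$$q_{\max}\ge t\,a^TCa+b^T(C\circ X)b.$$

Let $m_1=E[a_ih_i]$ and $m_0=E[b_i]$, which do not depend on $i$. The vector $a-m_1h$ is uncorrelated with $h$, so $E[aa^T]\succeq m_1^2X$. We also have $E[bb^T]\succeq m_0^2\mathbf 1\mathbf 1^T$ and $C\circ X\succeq0$. Taking expectations and applying the Cauchy–Schwarz inequality,
$$q_{\max}\ge(tm_1^2+m_0^2)\,T\ge\frac{t\,(m_1+\sqrt y\,m_0)^2}{1+ty}\,T=\frac2\pi\,\frac{H(y)^2}{1+ty}\,tT.$$
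The supremum over $y$ gives the claim.

## V. Upper limit on the effect of partial correlations

We now prove $q_{\max}\le t\kappa\Lambda$. The case $C=0$ is trivial, so we scale to $\Lambda=1$. Fix an admissible $V$ with weights $d$ and quantile $q$. As $\kappa>1$, we may assume $q>t$. We will first show that $d_1$ carries nearly all the weight. We then show that the fluctuations of the remainder cost more in $d_1$ than they add to the quantile.

For blocks of size one, the rows of $L$ are unit vectors, so Eq. (7) applies. Choosing $Y$ with the singular vectors of $B^TL$ and singular values $c_j\ge0$ gives
$$\sum_jc_j\sqrt{d_j}\le\sqrt{\frac\pi2}\;E\Big(\sum_jc_j^2g_j^2\Big)^{1/2}.\tag{13}$$
In particular $d_1\le1$ and $\sum_jd_j\le\pi/2$. Since $q>t$, there is more than one non-zero weight. Define
$$R=\sum_{j\ge2}\frac{d_j}{d_1}g_j^2,\qquad r=E[R],\qquad U=\frac Rr=\sum_{j\ge2}u_jg_j^2,\qquad v=\operatorname{Var}[U]=2\sum_ju_j^2.$$
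Write $q=d_1(t+\beta r)$. By Eq. (4), $\beta\ge1$.

Call $\tau>0$ *valid* if $\tau\le t/\beta$, and put $y=r/\tau^2$. For valid $\tau$ we have $q\le td_1(1+\tau y)$. Equation (13) with $c_1=1$ and $c_j=\sqrt{d_j/d_1}/\tau$ for $j\ge2$ reads $\sqrt{d_1}(1+\tau y)\le E\,H(yU)$. Together with the concavity of $H$, this gives
$$1<\frac qt\le\frac{[E\,H(yU)]^2}{1+\tau y}\le\frac{H(y)^2}{1+\tau y}.\tag{14}$$
Consequently
$$\phi(r/\tau^2)>\tau\qquad\text{for every valid }\tau.\tag{15}$$

*A first valid value.* Let $f$ be the density of $\chi^2_1$ and $\bar F$ its tail function, with $\bar F(x)=1$ for $x\le0$. The standard bounds on the normal tail give
$$\bar F(x)\ge\sqrt{\frac2\pi}\,\frac{\sqrt x}{1+x}\,e^{-x/2}\ge e^{-2x/3}\qquad(x\ge8.8),\tag{16}$$
$$\Pr(\chi^2_3>x)\le\sqrt{\frac2\pi}\Big(\sqrt x+\frac1{\sqrt x}\Big)e^{-x/2}\le e^{-2x/5}\qquad(x\ge44/3).$$
In each line, the ratio of the last two expressions is monotonic, so it is enough to check the end point. There the inequalities reduce to $0.241>0.231$ and $3.27<4.33$. It follows that the $\gamma$-quantile of $\chi^2_m$ is at most $x_m=t(m+2)/3$ for $m=1,2,3$.

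If $r\ge2$, then $d_1\le\pi/6$. Comparison with the weights $(\pi/6)(1,1,1)$ in Eq. (5) gives $q\le5\pi t/18<t$, a contradiction. So $r<2$, and by Eq. (5) we have $q\le d_1q(w)$, where $w=(1,r,0)$ for $r\le1$ and $w=(1,1,r-1)$ otherwise.

Put $x=t(1+r/3)$. The vector $w/x$ is a convex combination of $(1,0,0)/x_1$, $(1,1,0)/x_2$ and $(1,1,1)/x_3$. With $\omega$ uniform on the unit sphere in three dimensions,
$$\Pr\Big(\sum_{j\le3}\nu_jg_j^2>1\Big)=E\,G\Big(\sum_{j\le3}\nu_j\omega_j^2\Big),\qquad G(s)=\Pr(\chi^2_3>1/s).$$
The derivative $G'(s)\propto s^{-5/2}e^{-1/(2s)}$ increases for $s\le1/5$. The probability is thus convex in $\nu$ on $[0,1/5]^3$, which contains the three vectors. It is at most $1-\gamma$ at each of them, so $q(w)\le x$. This means that $\tau=3$ is valid.

*Reducing the remainder.* The density $f$ is log-convex, and therefore so is $\bar F$ on $[0,\infty)$. For $x\ge t$ and $0\le s\le x$, Eq. (16) gives
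$$\bar F(x-s)\le\bar F(x)^{1-s/x}\le\bar F(x)\,e^{2s/3}.$$
The outer inequality also holds for $s>x$, where its right side exceeds one. Moreover $\bar F(t+c)\le(1-\gamma)e^{-c/2}$ for $c\ge0$. For $r<3/4$ it follows that
$$\Pr(g_1^2+R>t+c)\le(1-\gamma)\,e^{-c/2}\,E[e^{2R/3}]\le(1-\gamma)\,e^{-c/2}(1-4r/3)^{-1/2},$$
and hence
$$\beta\le-\frac1r\ln\Big(1-\frac{4r}3\Big).\tag{17}$$
The right side increases with $r$. We now alternate between Eqs. (11) and (15), which limit $r$, and Eq. (17), which limits $\beta$:

| Valid $\tau$ | Limit on $r$ | Limit on $\beta$ |
|---|---|---|
| 3 | $r<9/18=0.5$ | $\beta<2.2\le t/4$ |
| 4 | $r<16/160=0.1$ | $\beta<1.44<t/6$ |
| 6 | $r<36/9000=0.004$ | $\beta<1.34$ |

Each row makes the next value of $\tau$ valid. From now on we take $\tau=t/\beta\ge t/1.34$. Then $y=r/\tau^2<1/9000$, and Eqs. (12) and (15) give
$$y<17.2\,e^{-2\tau}.\tag{18}$$

*The gain from fluctuations.* For $x>0$ and all real $s$,
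$$\bar F(x-s)\le\bar F(x)+f(x)\,s+s^2/x^2.$$
For $s\ge x$ this holds because the right side exceeds one. For $s<x$, the Taylor remainder divided by $s^2$ is $\int_0^1(1-u)\,|f'(x-us)|\,du$. This increases with $s$, and its limit at $s=x$ is at most $1/x^2$.

We insert $x=t+(\beta-1)r$ and $s=R-r$ and take expectations. The left side becomes $1-\gamma=\bar F(t)$, so
$$(\beta-1)\,r\,f(x)\le\bar F(t)-\bar F(x)\le r^2v/t^2.$$
Since $x<t+0.002$, we have $1/f(x)\le2.51\sqrt t\,e^{t/2}$. We now use $r=\tau^2y$, Eq. (18), and the fact that $\tau^3e^{-2\tau}$ decreases for $\tau\ge t/1.34$:
$$t-\tau=\tau(\beta-1)\le2.51\cdot17.2\,\tau^3e^{-2\tau}\,t^{-3/2}e^{t/2}\,v\le18\,t^{3/2}e^{-0.99t}\,v\le0.08\,v.\tag{19}$$
The last coefficient is largest at $t=8.8$, where it is 0.0774 or less.

*The cost of fluctuations.* The identity $\sqrt x=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-xs})s^{-3/2}ds$, with the substitution $z=ys$, gives
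$$H(y)-E\,H(yU)=\frac y4\int_0^\infty\frac{E[e^{-zU}]-e^{-z}}{z^2\sqrt{1+y/(2z)}}\,dz.$$
By Jensen's inequality, $x-\ln(1+x)=x^2\int_0^1u\,(1+xu)^{-1}du\ge x^2/(2+4x/3)$ for $x\ge0$. Since $u_j\le1$,
$$E[e^{-zU}]=e^{-z}\exp\Big(\frac12\sum_j\big[2zu_j-\ln(1+2zu_j)\big]\Big)\ge e^{-z}\Big(1+\frac{vz^2}{2(1+4z/3)}\Big).$$
A second use of Jensen's inequality, now for the measure $e^{-z}dz$, yields
$$H(y)-E\,H(yU)\ge\frac{yv}8\int_0^\infty\frac{e^{-z}\,dz}{(1+4z/3)\big(1+\sqrt{y/(2z)}\big)}\ge\frac{yv/8}{\frac73+\frac53\sqrt{\pi y/2}}\ge\frac{yv}{20}.\tag{20}$$

By the definition of $\kappa$ and Eqs. (19) and (20),
$$E\,H(yU)\le\sqrt{\kappa(1+ty)}-0.05\,yv\le\sqrt{\kappa(1+\tau y)}+(0.04\sqrt\kappa-0.05)\,yv.$$
The last term is negative by Eq. (10). Equation (14) then gives $q/t\le\kappa$, which completes the proof of Eq. (9).

## VI. Limit on the algorithmic determination of the derating factor

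Any positive semidefinite matrix can be imitated by a fit with blocks of size one. Let $B$ be an $n\times k$ matrix, scaled so that its largest absolute entry is one. Then $T(BB^T)\ge\Lambda(BB^T)\ge1$. Let $A_m$ consist of $m^4$ stacked copies of $B$, followed by the rows of $m^3I_k$. These last rows act as direct constraints on the parameters.

Since $A_m^TA_m=m^6(I+B^TB/m^2)$, the projection matrix $P_m$ satisfies
$$(1+nk/m^2)^{-1}A_mA_m^T\preceq m^6P_m\preceq A_mA_m^T.$$
Now $\sqrt\Lambda=\max_e|B^Te|$ and $\sqrt T=\max_L\|B^TL\|_F$, where $L$ has unit rows. By the triangle inequality, stacking multiplies both maxima by $m^4$, and the last $k$ rows change them by at most $m^3\sqrt k$. For $m\ge\sqrt{nk}$ we obtain
$$\frac{\Lambda(P_m)}{m^2\Lambda(BB^T)}=1+O\Big(\frac{\sqrt{nk}}m\Big),\qquad\frac{T(P_m)}{m^2T(BB^T)}=1+O\Big(\frac{\sqrt{nk}}m\Big).\tag{21}$$

The supremum of $T/\Lambda$ over positive semidefinite matrices is $\pi/2$ [2, 5]. By Eq. (21), there is a sequence of fits with $T/\Lambda\to\pi/2$. Along this sequence, the bounds $(2\kappa/\pi)T$ and $\kappa\Lambda$ in Eq. (9) have a ratio tending to one. Both constants are therefore optimal. In particular, at every $\gamma\ge0.997$ there are fits whose worst covariance is not a matrix of signs.

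Say that an algorithm has *ratio* $\rho$ if, for every rational Jacobian, it returns a factor between $\alpha_{\max}$ and $\rho\,\alpha_{\max}$.

**Approximation threshold.** *Fix $\gamma\ge0.997$, let all blocks have size one, and put*
$$\rho_*=\frac\pi{2\kappa}=1.570796\ldots\tag{22}$$
*Every ratio $\rho>\rho_*$ is achieved in polynomial time. Achieving any ratio $\rho<\rho_*$ is NP-hard.*

For the first statement, we use
$$\alpha_{\mathrm{SDP}}=\frac{t\,T(P)}{F^{-1}_{\chi^2_k}(\gamma)}.$$
By Eq. (9), it lies between $\alpha_{\max}$ and $\rho_*\alpha_{\max}$. The value $T(P)\ge k$ is that of a semidefinite program over a bounded, strictly feasible set. It can be computed in polynomial time to any fixed relative accuracy.

For the second statement, we use [6, Thm. 1.3]. In our notation, it states that approximating $\Lambda(BB^T)=\max_{|\theta|=1}\|B\theta\|_1^2$ within any constant ratio below $\pi/2$ is NP-hard. By Eqs. (1) and (9), an algorithm with ratio $\rho<\rho_*$ determines $\Lambda(P_m)$ within the ratio $\rho\kappa<\pi/2$. Take $m$ to be a sufficiently large constant multiple of $\sqrt{nk}$, so that $A_m$ has polynomial size. By Eq. (21), we have then determined $\Lambda(BB^T)$ within a constant ratio below $\pi/2$.

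The same lower limit applies to any algorithm that accepts arbitrary block sizes, since blocks of size one are among its inputs.

## VII. Application to the angular fit

The hardness result needs a growing number of parameters. For fixed $k$ and blocks of size one, $\Lambda(P)$ can be found in polynomial time by enumerating the sign patterns of $A\theta$ [16]. Equation (9) then gives
$$\alpha_{\max}=(1+\delta)\,\frac{t}{F^{-1}_{\chi^2_k}(\gamma)}\,\max_{\theta\ne0}\frac{\|A\theta\|_1^2}{\|A\theta\|_2^2},\qquad0\le\delta<10^{-7}.\tag{23}$$

For the fit of Sec. III with $n=12$, this can be evaluated by hand. We have
$$e^TPe=\frac16\Big(\Big|\sum_je_j\zeta^j\Big|^2+\Big|\sum_je_j\zeta^{2j}\Big|^2\Big),\qquad\zeta=\exp(\mathrm i\pi/6).$$
Each of the six pairs of opposite bins contributes either $\pm2\zeta^j$ to the first sum or $\pm2\zeta^{2j}$ to the second. For a given number of pairs, a sum is longest when their directions are as close together as possible. The largest squared lengths, divided by four, are:

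| Pairs in the first sum | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| First sum | 0 | 1 | 3.73 | 7.46 | 11.20 | 13.93 | 14.93 |
| Second sum | 16 | 13 | 12 | 7 | 4 | 1 | 0 |

The largest total is 16, attained in the first column, so $\Lambda=32/3$. Also $T=12$, because $\operatorname{Tr}(PV)\le\operatorname{Tr}V$ with equality for $V_{ij}=\cos(\vartheta_i-\vartheta_j)$. At $\gamma=0.997$ we have $t=8.807$ and $F^{-1}_{\chi^2_4}(\gamma)=16.014$, and thus
$$\alpha_\ddagger=0,\qquad\alpha_{\max}=5.87,\qquad\alpha_{\mathrm{SDP}}=6.60.$$

## VIII. Presence of large blocks of known covariance

For large blocks, the assumption of full correlation itself becomes inaccurate. Call an admissible $V$ *fully correlated* if all its entries lie in $\{0,\pm1\}$ after some rotation within each block. This includes every output of the algorithm of [1], for every whitening transform and every rule for choosing elements and signs.

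**Limit for fully correlated covariances.** *For $\gamma\ge0.997$ and every $c<(3\pi/8)^2=1.387\ldots$, there is a linear fit with equally sized blocks such that*
$$q_{\max}(P)>c\,q(P,V)\qquad\text{for all fully correlated }V.\tag{24}$$

We adapt the Gaussian construction and the concavity argument of [8, Sec. 6]. That work treats the mean, for covariances whose rank equals the block size. A fully correlated covariance can have a much larger rank, and we need its quantile.

Let the blocks of $A$ be independent $\ell\times k$ standard normal matrices $\Gamma_1,\dots,\Gamma_N$. We choose $\ell$ large, then $k$, then $N$. Since $A^TA/(N\ell)\to I$ almost surely, it is enough to prove Eq. (24) for $C=AA^T/N^2$. The weights are then the squared singular values of
$$M=\frac1N\sum_i\Gamma_i^TL_i.$$
We write $\|\cdot\|_*$ for the sum of singular values.

The choice $L_i=(\Gamma_i\Gamma_i^T)^{-1/2}\Gamma_i$ is admissible. It gives $\operatorname{Tr}M\to E\|\Gamma\|_*$, which is $\ell\sqrt k\,(1+o(1))$ as $k\to\infty$. By Eq. (4),
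$$q_{\max}\ge\|M\|_F^2\ge(\operatorname{Tr}M)^2/k=\ell^2(1+o(1)).$$

If $V$ is fully correlated, the rows of the rotated $L$ are pairwise parallel or orthogonal. We can therefore choose $L$ so that each $L_i$ has orthonormal rows and only $\ell$ non-zero columns. With $Y_S$ denoting the columns of $Y$ in a set $S$,
$$\|M\|_F\le\sup_{\|Y\|_F=1}\frac1N\sum_i\psi_Y(\Gamma_i),\qquad\psi_Y(\Gamma)=\max_{|S|\le\ell}\|\Gamma Y_S\|_*.$$
All $\psi_Y$ are 1-Lipschitz, whatever the number of columns of $Y$. The empirical distribution of the $\Gamma_i$ converges almost surely in the Wasserstein-1 distance, so the averages converge to $E\,\psi_Y$ uniformly in $Y$.

For a fixed $S$, we have $E\|\Gamma Y_S\|_*=E\operatorname{Tr}(ZWZ^T)^{1/2}$. Here $Z$ is an $\ell\times\ell$ standard normal matrix and $W=Y_S^TY_S$ is padded with zeros if necessary. This expression is concave, increasing and rotation invariant in $W$. Under the condition $\operatorname{Tr}W\le1$ it is therefore largest at $W=I/\ell$. By the quarter-circle law, its value there is $(8/(3\pi)+o(1))\,\ell$.

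To handle the maximum over $S$, we split the columns $Y_j$ into two groups. At most $\ell^{3/2}$ of them have $|Y_j|^2>\ell^{-3/2}$. They form at most $2^{\ell^{3/2}}$ subsets, so by Gaussian concentration [15], maximising over these subsets adds $O(\ell^{3/4})$ to the expectation. Any set $S$ of at most $\ell$ of the other columns satisfies
$$\|\Gamma Y_S\|_*^2\le\ell\sum_{j\in S}|\Gamma Y_j|^2\le\ell\Big(\sqrt\ell+\sum_j\big||\Gamma Y_j|^2-\ell|Y_j|^2\big|\Big).$$
The last sum does not depend on $S$ and has expectation at most $\sqrt{2\ell}$. These columns thus also contribute $O(\ell^{3/4})$.

Altogether $\|M\|_F\le(8/(3\pi)+o(1))\,\ell$. In addition,
$$\sqrt{d_1}\le\sup_{|\theta|=1}\frac1N\sum_i|\Gamma_i\theta|\le\sqrt\ell+o(1).$$
Equation (6) now gives $q(C,V)\le(8/(3\pi)+o(1))^2\ell^2$ for all fully correlated $V$ simultaneously. This proves Eq. (24).

## IX. Guaranteed derating factor for arbitrary blocks

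A conservative factor can be computed without constructing a worst covariance. Let $\ell=\max_iN_i$, and define the semidefinite programs
$$T_m=\max\{\operatorname{Tr}(PX):\ X\succeq0,\ X_{ii}\preceq I,\ \operatorname{Tr}X_{ii}\le m\text{ for all }i\}.$$
The values $T_m$ are non-decreasing in $m$, and they are concave because feasible matrices can be averaged. We have $T_0=0$. We also have $T_\ell=T$, since the diagonal blocks of $X$ can be filled up to the identity. Put $\bar d_m=T_m-T_{m-1}$ for $m=1,\dots,\ell$.

**Guaranteed factor.** *For arbitrary block sizes and $\gamma\ge0.997$, the factor $\bar\alpha=q(\bar d)/F^{-1}_{\chi^2_k}(\gamma)$ satisfies*
$$\alpha_{\max}\le\bar\alpha\le\Big[1+\frac\pi2\big(1+t^{-1/2}\big)^2\Big]\alpha_{\max}\le3.81\,\alpha_{\max}.\tag{25}$$

To prove the first inequality, let $V=LL^T$ be admissible, and let $\Pi$ project onto the $m$ leading eigenvectors of $L^TPL$. The matrix $X=L\Pi L^T$ has $X_{ii}\preceq I$ and rank at most $m$, so it is feasible for $T_m$. Hence $\sum_{j\le m}d_j=\operatorname{Tr}(PX)\le T_m$, and Eq. (5) gives $q(d)\le q(\bar d)$.

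For the second inequality, write $P=BB^T$. Applying Eq. (7) to an optimiser $LL^T$ of $T_1$, with $Y=B^TL$, gives $T_1\le(\pi/2)\Lambda$. Now let $e$ attain $\Lambda$, let $V_*$ attain $T$, and let $J$ be the block-diagonal projection with blocks $e_ie_i^T$. The covariance
$$V=ee^T+(I-J)V_*(I-J)$$
is admissible. Since $JV_*J$ is feasible for $T_1$, the triangle inequality gives $\|B^T(I-J)V_*^{1/2}\|_F\ge\sqrt T-\sqrt{T_1}$. By Eq. (4),
$$q_{\max}\ge\frac2\pi\,tT_1+\big(\sqrt T-\sqrt{T_1}\big)^2.$$
On the other hand, Eq. (6) gives
$$\sqrt{q(\bar d)}\le\big(\sqrt T-\sqrt{T_1}\big)+(1+\sqrt t)\sqrt{T_1}.$$
The Cauchy–Schwarz inequality combines these two bounds into Eq. (25).

For blocks of size one, $\bar\alpha=\alpha_{\mathrm{SDP}}$, so the method has the optimal ratio of Eq. (22) there. For $A=I$, the weight $\bar d_m$ is the number of blocks with at least $m$ bins. These are the weights that [1] obtains for simple hypothesis tests, so in that case $\alpha_\ddagger=\alpha_{\max}=\bar\alpha$.

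## X. Goodness of Fit tests

The Goodness of Fit statistic of [1] is $\xi^T(I-P)\xi$, which is compared with a $\chi^2_{n-k}$ distribution. The bounds above use only that the matrix of the statistic is a projection, so they hold with $I-P$ in place of $P$. Conversely, the projection in each of our examples is the residual maker of the model that spans its null space. The examples and the NP-hardness therefore carry over as well.

## XI. Conclusions

We have separated the two approximations in the nightmare method, for linear fits to normal data at confidence levels of at least 99.7%. The greedy choice of signs has no general guarantee. The assumption of full correlation is accurate to one part in $10^7$ when only the variances are known, with the exact constant given by Eq. (8). For large blocks it can miss by a ratio approaching 1.39. These are worst-case statements, and they do not show that the particular factors quoted in [1] are inaccurate.

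Unless $\mathrm P=\mathrm{NP}$, an efficient and always conservative method must sometimes inflate variances by about 57% more than necessary. When only the variances are known, one semidefinite program reaches this limit. For arbitrary blocks, the best achievable ratio lies between $\pi/(2\kappa)$ and 3.81. Its exact value remains open, as does the sharp form of Eq. (9) at lower confidence levels.
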